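# SHARP CONVOLUTION INEQUALITIES FOR RIESZ AND LOGARITHMIC ENERGIES, AND THE EFFICIENCY OF REPEATED KERNEL SMOOTHING

Claude

*Autonomous unpublished manuscript*

For a random vector $X$ in $\mathbb R^d$ with independent copy $X'$, let $N_p(X)=(E|X-X'|^p)^{2/p}$. The ratio of $N_p$ to the variance governs the efficiency of a smoothing kernel under a Sobolev loss. For $-d<p\le0$ we prove that
$$N_p(X_1+\dots+X_m)\ge c_p\sum_{i=1}^m N_p(X_i),\qquad c_p=\left\{\Gamma(2-p/2)\,(1-p/4)^{p/2-1}\right\}^{-2/p},$$
for arbitrary independent vectors. The case $p=0$ is read as a limit and requires logarithmic moments. No larger constant is valid for all $m$. For $0<p<2$ we obtain the same sharp inequality, with a sharp second-order term, provided every summand has a sufficiently small share of the right-hand side.

Key words: Kernel efficiency, Khinchin inequality, Porous medium equation, Rearrangement, Riesz energy.

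## 1. Introduction

Suppose that the empirical distribution of a sample of size $n$ from $F$ is smoothed with a symmetric kernel $K$ and bandwidth $h$. Measure the error by the squared distance between characteristic functions in $L^2(\lambda)$, where
$$\lambda(dt)=t^{-1-p}\,dt,\qquad t>0 .$$
Up to constants, $p=1$ gives the integrated squared error of the distribution function (df), and $p=-1$ that of the density. The values $0<p<2$ give the energy distances (Székely and Rizzo, 2013). The risk equals
$$\frac1n\int\phi_K(ht)^2\{1-|\phi_F(t)|^2\}\,d\lambda+\int|\phi_F(t)|^2\{1-\phi_K(ht)\}^2\,d\lambda .$$
For smooth $F$ and $-1<p<2$, the kernel enters these two terms, to leading order, through $h^2N_p(K)$ and $h^2\mu_2(K)$. Here $\mu_2$ is the variance and
$$N_p(X)=(E|X-X'|^p)^{2/p},\qquad N_0(X)=\exp(2E\log|X-X'|),$$
with value $0$ if the expectation is $+\infty$ for $p<0$, or $-\infty$ for $p=0$. Kernel efficiency is therefore determined by $N_p/\mu_2$.

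Smoothing several times replaces $K$ by a convolution. Janssen, Swanepoel and Veraverbeke (2020a) studied the effect of a small second smoothing on the efficiency for $p=1$, and Janssen et al. (2020b) considered densities. We ask how efficiency behaves when the kernels, the bandwidths and the number of passes are all arbitrary. Since variances add, this asks for the best constant in
$$N_p(X_1+\dots+X_m)\ge c\sum_{i=1}^mN_p(X_i)\tag{1}$$
for independent $X_i$.

Theorem 1 answers the question in every dimension $d$ for all $-d<p\le0$, that is, for every Riesz energy and for the logarithmic energy. The best constant valid for all $m$ does not depend on $d$. It equals
$$c_p=\left\{\Gamma(2-p/2)\,(1-p/4)^{p/2-1}\right\}^{-2/p},\qquad c_0=e^{1/2-\gamma_E},\tag{2}$$
where $\gamma_E$ is Euler's constant. For $0<p<2$, which includes the df case, our result is weaker: Theorem 2 gives the constant (2) only when all summands have small shares.

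For $0<p<2$, the Khinchin inequality of Haagerup (1981) yields (1) with a constant that equals $1/2$ at $p=1$ and vanishes as $p\downarrow0$. Sharp inequalities for negative moments are known for particular laws, such as the uniform (Chasapis, König and Tkocz, 2021). The limit $p\downarrow-d$ of (1) is the Rényi entropy power inequality of order two. Bobkov and Chistyakov (2015) proved it with constant $2/e$, and Ram and Sason (2016) improved this for fixed $m$. The preprint arXiv:2612.24538 treats constants that are sharp uniformly in the dimension. Jaye et al. (2020) studied the associated variational problem and showed that the extremals proposed by Wang and Madiman (2014) fail for two summands. We know of no earlier sharp form of (1) for $-d<p\le0$.

To prove Theorem 1 we pass to a space of real dimension $2-p$, in which $|z|^p$ is the Newtonian kernel, as in Caffarelli and Silvestre (2007). Section 2 states a Riesz rearrangement inequality for this space, and Section 3 solves the radial problem. Rearrangement changes both sides of (1), so it does not reduce the general problem to the radial one directly. Section 4 uses it instead to control an iteration that preserves any violation of (1) while spreading all mass to infinity. Section 5 treats positive exponents, and Section 6 returns to kernels.

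## 2. Preliminaries

The letters $c,C$ denote positive constants that may change from line to line, and $g(t)=e^{-t^2}$. Let $u(t)$ be the mean of $|\phi_X|^2$ over the sphere of radius $t$ in $\mathbb R^d$. Then
$$E|X-X'|^p=\begin{cases}C\int u\,d\lambda,&-d<p<0,\\ C\int(1-u)\,d\lambda,&0<p<2.\end{cases}\tag{3}$$
For $p=0$ and $E\log(1+|X|)<\infty$, the quantities $E\log|X-X'|$ and $\int(g-u)\,d\lambda$ differ by a constant.

For real $a>1$ put $\Lambda_a(t)=\Gamma(a/2)(2/t)^{a/2-1}J_{a/2-1}(t)$. Let $\mathcal R_a$ be the class of functions $E\Lambda_a(tR)$ with $R\ge0$ random. This class is closed under products and shrinks as $a$ grows (Kingman, 1963). Facts on Bessel functions are taken from Watson (1944).

Let $B=B_p$ have variance one and density proportional to $\{1-x^2/(4-p)\}_+^{(1-p)/2}$, so that $\phi_B(t)=\Lambda_{4-p}(t\sqrt{4-p})$. It is uniform for $p=1$, semicircular for $p=0$ and Epanechnikov for $p=-1$. The formula $\int_0^\infty J_\nu^2(t)t^{-3}dt=1/\{4\nu(\nu^2-1)\}$, with $\nu=1-p/2$, gives
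$$\int\phi_B^2\,d\lambda=c_p^{-p/2}\int g\,d\lambda,\qquad p<0.\tag{4}$$
For $-1<p<0$ this says that $N_p(W)=c_pN_p(B_p)$, where $W$ is standard normal. By analytic continuation, that identity holds for $-1<p<2$.

Let $k\ge0$ be an integer, $a>1$ and $D=k+a$. Give $\mathbb H=\mathbb H_{k,a}=\mathbb R^k\times[0,\infty)$ the norm $(|x|^2+y^2)^{1/2}$ and the measure $2\pi^{a/2}\Gamma(a/2)^{-1}y^{a-1}dx\,dy$. Balls are always centred at the origin. Convolution on $\mathbb H$ is induced by the random sum
$$(x,y)\oplus(x',y')=\left(x+x',\ (y^2+y'^2+2\Xi yy')^{1/2}\right),$$
where $\Xi$ has characteristic function $\Lambda_a$. Write $\check f(x,y)=f(-x,y)$. We call $f\ge0$ *decreasing* if it is nonincreasing in $y$ for each $x$.

We use four standard facts (Kingman, 1963; Bloom and Heyer, 1995).

**(H1)** The transform $\hat f(\zeta)=\int e^{i\xi\cdot x}\Lambda_a(ty)f$, where $\zeta=(\xi,t)$, turns convolutions into products. Inversion, Plancherel's theorem and Young's inequality hold as in $\mathbb R^D$. The Gaussian density $\gamma_\delta(z)=(4\pi\delta)^{-D/2}e^{-|z|^2/4\delta}$ has transform $e^{-\delta|\zeta|^2}$.

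**(H2)** By Sonine's integral, functions depending on $(x_k,y)$ only through $(x_k^2+y^2)^{1/2}$ integrate and convolve as on $\mathbb H_{k-1,a+1}$. In particular, a radial law whose radius has df $F$ has transform $\int\Lambda_D(r|\zeta|)\,dF(r)$. The uniform law on the ball of radius $r$ has transform $\Lambda_{D+2}(r|\zeta|)$.

**(H3)** Convolution preserves decreasing integrable functions, because $\mathcal R_{a+2}$ is closed under products. It likewise preserves radial decreasing functions.

**(H4)** Let $D=2-p>2$. Since $|z|^p=C\int_0^\infty\gamma_\delta(z)\,d\delta$, the energy of a law $f$ satisfies
$$\mathcal E(f):=\int|\hat f|^2|\zeta|^{-2}=C\int|z|^p\,(f*\check f).$$
For radial laws with radial dfs $F$ and $V$, Newton's mean value formula shows that the associated bilinear form is $C\int_0^\infty FV\,r^{p-1}dr$.

Let $f^*$ be the radial decreasing function equimeasurable with $f$. The next two lemmas are proved in the Appendix.

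**Lemma 1.** *For $a>1$ and decreasing integrable $f_1,f_2,f_3$ on $\mathbb H_{k,a}$,*
$$(f_1*f_2*f_3)(0)\le(f_1^**f_2^**f_3^*)(0).$$

For radial decreasing $h$, write $f\prec h$ if $\int_Af\le\int_{A^*}h$ for every set $A$, where $A^*$ is the ball of the same measure. Equivalently, $\int(f-t)_+\le\int(h-t)_+$ for all $t>0$. For decreasing densities $f_1,f_2$,
$$f_1\prec h_1,\ f_2\prec h_2\quad\Longrightarrow\quad f_1*f_2\prec h_1*h_2.\tag{5}$$
Indeed, $A=\{f_1*f_2>t\}$ has a decreasing indicator, so Lemma 1 gives $\int_Af_1*f_2\le\int_{A^*}f_1^**f_2^*$. By (H3), replacing $f_1^*$ by $h_1$ and then $f_2^*$ by $h_2$ can only increase the last integral.

**Lemma 2.** *Let $k\ge1$ be an integer, $x_k=1.8+0.3k$ and $e_k=c_{-k}^{k/2}$. Then*

(a) $\Lambda_{k+3}(y')-\Lambda_{k+3}(y)\le e^{-x_k/2}$ *and* $\Lambda_{k+3}(y)\ge-e^{-x_k/2}$ *for* $0\le y<y'$;

(b) $P(\chi_k^2\le2x_k)\ge e_k$.

## 3. Radial comparison

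In this section $p<0$ is not an integer, and
$$D=2-p,\qquad k=\lceil-p\rceil,\qquad a=D-k\in(1,2).$$
Fix $m\ge2$ and positive $w_1,\dots,w_m$ with sum one, and put $\kappa_i=w_i^{1-p/2}$. Define
$$\theta=\sup\frac{\mathcal E(f_1*\dots*f_m)}{\sum_i\kappa_i\mathcal E(f_i)},$$
the supremum being over radial decreasing probability densities of finite energy. The numerator is at most each $\mathcal E(f_i)$, so $0<\theta<\infty$. With any tuple of densities we associate
$$v_i=f_i*q_i,\qquad q_i=\mathop{*}_{j\ne i}\,(f_j*\check f_j).\tag{6}$$

**Proposition 1.** (a) *The supremum is attained at bounded, compactly supported densities $f_i^\circ$. We have $\theta\kappa_i<1$, and the radial dfs $F_i$ of $f_i^\circ$ and $V_i$ of $v_i^\circ$ satisfy*
$$F_i=\min\{V_i/(\theta\kappa_i),\,1\}.\tag{7}$$
(b) $\theta\le c_p^{p/2}$.

*Proof.* (a) Dilate a maximising sequence so that the denominator is one. By (H4), $F_i(r)\le Cr^{-p/2}$ uniformly along it. The transforms have the form $\phi_i(t)=E\Lambda_{D+2}(tR_i)$ with $P(R_i\le r)\le F_i(r)$. Hence they tend to zero uniformly as $t\to\infty$.

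Pass to a subsequence along which each $R_i$ converges in law on $(0,\infty]$. Then $\phi_i$ converges for $t>0$. The integral $\int\prod\phi_i^2\,d\lambda$ converges too, because $\lambda(0,T]<\infty$ and the part beyond $T$ is at most $C\sup_{t>T}\phi_1(t)^2$. The limits are therefore nonzero sub-probability densities, and their denominator is at most one by Fatou's lemma. Dividing each by its mass does not lower the ratio. So a maximiser exists, and $\theta\kappa_i<1$ because $m\ge2$.

The numerator is a convex quadratic form in $f_i$. Consequently $F_i$ maximises
$$\int(2FV_i-\theta\kappa_iF^2)\,r^{p-1}dr$$
over our class. The pointwise maximiser is the right side of (7), and it belongs to the class. This proves (7). Thus $\theta\kappa_if_i^\circ$ equals $v_i^\circ$ on a ball of finite radius $b_i$, is bounded away from zero there, and vanishes outside.

Since $f_i^\circ(r)\le Cr^{-p/2-D}$, all the $f_i^\circ$ lie in some $L^\varrho$ with $\varrho>1$. By (7) and Young's inequality, $1-1/\varrho$ can be doubled repeatedly until $\varrho=\infty$.

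(b) Fix $i$ and omit it from the notation, together with the superscript.

*Step 1: $\phi$ has only real zeros.* This is a radial version of a Carathéodory–Fejér property; compare Connes and van Suijlekom (2025). Convolution with $q$ acts on radial functions through the kernel
$$Q(r,r')=C\int_0^\infty\hat q(t)\Lambda_D(rt)\Lambda_D(r't)\,t^{D-1}dt .$$
This kernel is continuous and nonnegative, and it is positive on the diagonal because $\hat q\ge0$. By (7), every complex radial $h\in L^2$ supported in the ball satisfies
$$C\int_0^\infty(\theta\kappa-\hat q)|\hat h|^2t^{D-1}dt=\frac12\iint Q(r,r')f(r)f(r')\left|\frac{h(r)}{f(r)}-\frac{h(r')}{f(r')}\right|^2 ,$$
where the double integral is over the ball, with the measure of $\mathbb H$. The left side therefore vanishes exactly when $h$ is a multiple of $f$.

Write $\phi(t)=\Phi(t^2)$ with $\Phi$ entire, and suppose $\Phi(z)=0$ for a non-real $z$. The function $\phi(t)(t^2-\bar z)/(t^2-z)$ is even, entire and of exponential type at most $b$. It has the same modulus as $\phi$ on the real line. By the Paley–Wiener theorem for Hankel transforms (Griffith, 1955), it is the transform of some $h\in L^2$ supported in the ball. This $h$ must be a multiple of $f$, which is impossible. Finally, $\Phi>0$ on $(-\infty,0]$.

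*Step 2: a Gaussian bound.* Dilate this one density so that $\int\phi^2d\lambda=\int\phi_B^2\,d\lambda$, and put $\sigma^2=-\phi''(0)$. The function $\phi_B$ corresponds to the radial df $F_B(r)=\min(r/b_0,1)^D$, where $b_0^2=D+2$. By (H4),
$$0\le\int(F_B-F)^2r^{p-1}dr=2\int(F_B-F)F_B\,r^{p-1}dr\le\frac2{b_0^D}\int(F_B-F)\,r\,dr=\frac{D(\sigma^2-1)}{b_0^D}.\tag{8}$$
Hence $\sigma\ge1$. The same computation shows that $\phi_B$ has the least energy among radial laws with $\sigma=1$.

By Hadamard's theorem, $\phi(t)=\prod_j(1-t^2/t_j^2)$ with $0<t_1\le t_2\le\cdots$ and $\sum t_j^{-2}=\sigma^2/2$. So $\phi^2\le g$ on $[0,t_1]$. Also $\phi\in\mathcal R_{D+2}\subset\mathcal R_{k+3}$. For $t>t_1$, Lemma 2(a) applied to $\phi(t)=\phi(t)-\phi(t_1)$ gives $|\phi(t)|\le e^{-x_k/2}$. With $u=\phi^2$, $T=\sqrt{x_k}$ and $\eta=g(T)$, we conclude that
$$u\le\max(g,\eta).\tag{9}$$

*Step 3: powers of $u$.* Let $s\ge1$. The function $x^s-\eta^{s-1}x$ is nonpositive on $[0,\eta]$ and nondecreasing afterwards. Hence (9) gives
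$$\int(u^s-g^s)\,d\lambda\le\eta^{s-1}\int(u-g1_{[0,T]})\,d\lambda.\tag{10}$$

Let $u_0(t)=\Lambda_{k+4}(t\sqrt{k+4})^2$. The minimal property of $\phi_B$ gives $\int u\,d\lambda\le\int u_0\,d\lambda$. Since $\Lambda_{k+4}$ has only real zeros, $u_0$ also satisfies (9). Thus $u_0-g1_{[0,T]}$ is nonpositive before $T$ and nonnegative after it. Using $p+k>0$, then (4) with exponent $-k$, and then Lemma 2(b),
$$\int(u_0-g1_{[0,T]})\,d\lambda\le T^{-p-k}\int_0^\infty(u_0-g1_{[0,T]})\,t^{k-1}dt=C\{e_k-P(\chi_k^2\le2x_k)\}\le0 .$$
By (10) and (4),
$$\int u^s\,d\lambda\le s^{p/2}\int g\,d\lambda=(c_ps)^{p/2}\int u\,d\lambda .$$

The inequality between the outer terms is invariant under dilation, so it holds for each $u_i=\phi_i^2$ of the maximiser. As in Haagerup (1981), the arithmetic–geometric mean inequality completes the proof:
$$\int\prod_iu_i\,d\lambda\le\sum_iw_i\int u_i^{1/w_i}d\lambda\le c_p^{p/2}\sum_i\kappa_i\int u_i\,d\lambda .\qquad∎$$

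## 4. Arbitrary summands

We first replace the Newtonian kernel by a bounded operator. For $\delta>0$ and $0<\rho<1$ define
$$Gf=\sum_{j\ge0}\rho^j\gamma_\delta^{*j}*f,\qquad\mathcal E_G(f,v)=\int f\,Gv,\qquad\mathcal E_G(f)=\mathcal E_G(f,f).$$
The operator $G$ has the positive multiplier $(1-\rho e^{-\delta|\zeta|^2})^{-1}$. The next construction is a discrete obstacle problem, similar to the divisible sandpile of Levine and Peres (2010).

**Lemma 3.** *Let $v$ be a bounded decreasing probability density and $0<\kappa<1$. Among bounded probability densities, $2\mathcal E_G(f,v)-\kappa\mathcal E_G(f)$ is maximised by a decreasing density $\tilde f$ with $\tilde f\le v/\kappa$.*

*Proof.* For $\ell\ge0$, the map $U\mapsto\min(\ell,\,v+\rho\gamma_\delta*U)$ is a contraction in the supremum norm. It preserves the set of decreasing functions with $0\le U\le Gv$. Let $U_\ell$ be its fixed point, which depends continuously on $\ell$, and put
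$$h=v+\rho\gamma_\delta*U_\ell-U_\ell=(v+\rho\gamma_\delta*U_\ell-\ell)_+ .$$
Then $h$ is decreasing and $0\le h\le v$. By dominated convergence, its mass $1-(1-\rho)\int U_\ell$ moves continuously from $1$ to $0$. Choose $\ell$ so that the mass is $\kappa$, and let $\tilde f=h/\kappa$.

We have $G(v-\kappa\tilde f)=U_\ell\le\ell$, with equality where $\tilde f>0$. Hence $\mathcal E_G(f-\tilde f,\,v-\kappa\tilde f)\le0$ for every competitor $f$. This is the first-order condition for a concave functional. ∎

**Theorem 1.** *Let $-d<p\le0$ and let $X_1,\dots,X_m$ be independent random vectors in $\mathbb R^d$. If $p=0$, assume $E\log(1+|X_i|)<\infty$. Then*
$$N_p(X_1+\dots+X_m)\ge c_p\sum_{i=1}^mN_p(X_i).\tag{11}$$
*For each such $d$ and $p$, no larger constant is valid for all $m$.*

*Proof.* We may assume $m\ge2$, by adding a constant summand. In Steps 1 to 3, $p$ is not an integer and the notation is that of Section 3.

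*Step 1: an iteration.* Choose $\theta'>\theta$ with $\kappa_i':=\theta'\kappa_i<1$ for all $i$. For bounded decreasing probability densities on $\mathbb H$ put
$$L=\mathcal E_G(f_1*\dots*f_m)-\sum_i\kappa_i'\mathcal E_G(f_i).$$
An *update* of $f_i$ replaces it by the density $\tilde f_i$ of Lemma 3, with $\kappa=\kappa_i'$ and $v=v_i$ from (6). By convexity, the first term of $L$ increases by at least $2\mathcal E_G(\tilde f_i-f_i,v_i)$. So an update never decreases $L$.

Let $f^\circ_{i,\ell}$ be $f_i^\circ$ dilated by the factor $\ell$, and define $\varrho>1$ by $\varrho^D=\theta'/\theta$. Suppose that $f_j\prec f^\circ_{j,\ell}$ for all $j$. If $A$ has the measure of a ball of radius $r$, then $\tilde f_i\le v_i/\kappa_i'$ and (5) give
$$\int_A\tilde f_i\le\min\left\{\frac{V_i(r/\ell)}{\theta'\kappa_i},1\right\}\le\min\left\{\frac{V_i(r/(\varrho\ell))}{\theta\kappa_i},1\right\}=F_i\left(\frac r{\varrho\ell}\right).$$
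The second inequality holds because $v_i^\circ$ is radial decreasing, and the equality is (7). Thus $\tilde f_i\prec f^\circ_{i,\varrho\ell}\prec f^\circ_{i,\ell}$. Updating $f_1,\dots,f_m$ in turn therefore replaces $\ell$ by $\varrho\ell$.

The supposition holds initially for small $\ell$, since the $f_j$ are bounded and the $f_j^\circ$ have compact support. After $j$ rounds of updates, $\|f_1\|_\infty\le C\varrho^{-jD}$, and so
$$L\le\mathcal E_G(f_1*\dots*f_m)\le\frac{\|f_1\|_\infty}{1-\rho}\longrightarrow0 .$$
Since $L$ never decreases, its initial value was at most $0$.

*Step 2: back to the energy.* Let $\theta'\downarrow\theta$ and $\rho\uparrow1$. Then multiply by $\delta$ and let $\delta\downarrow0$, using
$$|\zeta|^{-2}\le\frac{\delta}{1-e^{-\delta|\zeta|^2}}\le|\zeta|^{-2}+\delta .$$
With Proposition 1(b) this gives
$$\mathcal E(f_1*\dots*f_m)\le c_p^{p/2}\sum_iw_i^{1-p/2}\mathcal E(f_i).\tag{12}$$

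Regard a law on $\mathbb R^k$ as a law on $\{y=0\}\subset\mathbb H$. Its convolution with $\gamma_\epsilon$ is a bounded decreasing density. By monotone convergence, (12) holds for such laws, and by (H4) their energies are $C\,E|X_i-X_i'|^p$. If all $N_p(X_i)$ are positive, the choice $w_i=N_p(X_i)/\sum_jN_p(X_j)$ turns (12) into (11) for $d=k$.

*Step 3: all dimensions.* By (3) and its logarithmic analogue, $N_p(X+\epsilon W)\downarrow N_p(X)$ as $\epsilon\downarrow0$, where $W$ is an independent standard normal vector. So we may assume that each $X_i$ has a nondegenerate normal component. This makes all the energies below finite.

We have $d\ge k$. If $\Pi$ is the projection on a uniformly random $k$-dimensional subspace, then $|z|^p=C\,E|\Pi z|^p$. Hence $N_p(X)$ is a constant times the power mean of order $p/2$ of $N_p(\Pi X)$ over $\Pi$. Power means of order below one are superadditive, so (11) passes from dimension $k$ to dimension $d$.

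*Step 4: integer exponents.* For vectors with a normal component, $N_p$ is continuous in $p$ on $(-d,0)$. Under the logarithmic moment condition it is also left-continuous at $0$. This gives (11) for the remaining $p$.

*Step 5: sharpness.* Let $k'=\lfloor-p\rfloor+1\le d$. Let the $X_i$ lie in $\mathbb R^{k'}$ with density proportional to $\{1-|x|^2/(4-p)\}_+^{1-(p+k')/2}$. Their characteristic function is $\phi_B(|t|)$. The central limit theorem and Fatou's lemma give
$$\limsup_{m\to\infty}m^{-1}N_p(X_1+\dots+X_m)\le N_p(W)=c_pN_p(X_1),$$
where $W$ is standard normal in $\mathbb R^{k'}$. The equality comes from (4) and the sentences following it. For $p=0$, bounded variances make the positive part of the logarithm uniformly integrable. ∎

**Remark 1.** If $X$ has a density $f\in L^2$, then $(p+d)E|X-X'|^p\to C\int f^2$ as $p\downarrow-d$. For such densities, (11) therefore also holds at $p=-d$, with $N_{-d}(X):=(\int f^2)^{-2/d}$. This is a Rényi entropy power inequality of order two, with constant $36\pi/125$ for $d=1$ and $8/9$ for $d=2$. As $d\to\infty$, $c_{-d}$ tends to the constant $2/e$ of Bobkov and Chistyakov (2015).

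## 5. Positive exponents

**Theorem 2.** *Let $0<p<2$ and $0<\beta<\beta_p:=(2-p)/\{4(6-p)\}$. There is $\epsilon=\epsilon(p,\beta)>0$ with the following property. Let $X_1,\dots,X_m$ be independent non-constant random vectors in any $\mathbb R^d$ with finite $p$th moments, and put $w_i=N_p(X_i)/\sum_jN_p(X_j)$. If $\max_iw_i\le\epsilon$, then*
$$N_p(X_1+\dots+X_m)\ge c_p\Big(1+\beta\sum_iw_i^2\Big)\sum_iN_p(X_i).$$
*Neither $c_p$ nor $\beta_p$ can be increased.*

*Proof.* We show that, for all large $s$ and every real $X$ with finite $p$th moment, $u=|\phi_X|^2$ satisfies
$$\int(1-u^s)\,d\lambda\ge\{c_p(s+\beta)\}^{p/2}\int(1-u)\,d\lambda.\tag{13}$$
This suffices. Apply (13) in each direction, together with $\prod u_i\le\sum w_iu_i^{1/w_i}$, and average over directions. When $\sum N_p(X_i)=1$, we get $N_p(\sum X_i)^{p/2}\ge c_p^{p/2}\sum w_i(1+\beta w_i)^{p/2}$. Using this with a slightly larger $\beta$ gives the stated inequality.

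We need the Euler–Lagrange relation for $B$ (Frank, 2022): for some $A>0$, the function $\Omega(x)=E|x-B|^p-E|B|^p$ satisfies $\Omega(x)\le Ax^2$, with equality on the support of $B$. Normalise $X$ so that $N_p(X)=N_p(B)$. The Fourier formula for the energy distance then gives, for every real $y$,
$$E\Omega(X-y)=A+C\int|\phi_{X-y}-\phi_B|^2d\lambda\ge A+C\Delta,\qquad\Delta:=\int(|\phi_X|-|\phi_B|)^2d\lambda.\tag{14}$$

We also need a dilation bound. Let $\chi(t)=\int(1-\cos tz)\,d\mu(z)$ for a finite measure $\mu$. Suppose $1\le R\le\sqrt s$, $\ell\le1/R$ and $\chi\le R^{-2}$ on $[0,\ell]$. Then
$$\int_0^1\{1-e^{-s\chi(t/\sqrt s)}\}\,d\lambda\ge cR^{2-p}\int_0^\ell\chi\,d\lambda.\tag{15}$$
To see this, put $j=\lceil\sqrt s/R\rceil$ and $R'=\sqrt s/j\in[R/2,R]$. Since $\chi(jt)\le j^2\chi(t)$, we have $s\chi(t/\sqrt s)\ge R'^2\chi(t/R')$. Now integrate over $t\le R'\ell$, where the last quantity is at most one.

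Suppose that (13) fails along a sequence of normalised laws with median zero and $s\to\infty$. We suppress the index. Put $U(t)=u(t/\sqrt s)^s$ and $A_j=\int t^jg\,d\lambda$. Failure implies
$$\int(U-g)\,d\lambda>-\beta A_2/s.\tag{16}$$

*The limit law.* The $p$th moments are bounded, so a subsequence converges in law to some $X_\infty$. By (16), $\int(1-U)\,d\lambda$ is bounded. For fixed $R$, equicontinuity allows us to apply (15) to $\chi=1-u$ with some $\ell=\ell(R)$. Hence $\limsup\int_0^\ell(1-u)\,d\lambda\le CR^{p-2}$. Since $R$ is arbitrary, $N_p(X_\infty)=N_p(B)$.

If $\sigma^2\le\infty$ is the variance of $X_\infty$, Fatou's lemma and (16) give $\int(1-e^{-\sigma^2t^2})\,d\lambda\le\int(1-g)\,d\lambda$. So $\sigma\le1$. By (14), $X_\infty$ is a translate of $B$, and the translation is zero because the median is zero.

*Expansion around the limit.* Fix $M>2$. Let $H$ be the event $\{|X|\le M,\ |X'|\le M\}$, and put
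$$Z=X-X',\quad v=\tfrac12E[Z^2;H],\quad\chi(t)=E[1-\cos tZ;H^c],\quad\rho=E[|X|^p;|X|>M].$$
Then $v\to1$, and $\chi\to0$ uniformly. Take $y=E(X\mid|X|\le M)$ in (14). Use $\Omega(X-y)\le A(X-y)^2$ on $\{|X|\le M\}$ and $\Omega(X-y)\le C|X|^p$ elsewhere. This gives
$$v-1\ge c\Delta-C\rho,\tag{17}$$
with constants independent of $M$.

The function $u+\chi$ is the characteristic function of the bounded variable $Z1_H$, and $u\le(u+\chi)e^{-\chi}$. The fourth cumulant of $Z1_H$ tends to that of $B-B'$, which is $-12/(6-p)$. So for any $0<\kappa<1/\{2(6-p)\}$ there is $t_0>0$ such that, eventually,
$$u(t)\le\exp\{-vt^2-\kappa t^4-\chi(t)\},\qquad0\le t\le t_0 .$$

Restricting $\chi$ to the event $\{|X|>M,\ XX'\le0\}$ shows that $\int_0^{1/M}\chi\,d\lambda\ge c\rho$. On $[t_0,\infty)$, $|\phi_B|$ is bounded away from one, so $\int_{t_0}^\infty u^sd\lambda\le C\Delta+Ce^{-cs}$. Rescaling by $\sqrt s$ and applying (15) with $R=M$ and $\ell=1/M$, we obtain
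$$\int(U-g)\,d\lambda\le-\{A_2+o(1)\}(v-1)-\frac{\kappa A_4+o(1)}s-cM^{2-p}\rho+O(s^{-p/2})\Delta ,$$
where $c$ does not depend on $M$. For $M$ large, (17) shows that the right side is eventually at most $-\{\kappa A_4+o(1)\}/s$. Since $A_4/A_2=1-p/2$, we may choose $\kappa$ with $\kappa A_4>\beta A_2$. This contradicts (16) and proves (13).

Finally, $\log\phi_B(t)^2=-t^2-t^4/\{2(6-p)\}+O(t^6)$. For $m$ independent copies of $B$, Laplace's method gives $N_p(\sum X_i)=c_p\{1+\beta_p/m+o(1/m)\}\,mN_p(B)$. Both constants are therefore sharp. ∎

## 6. Kernel efficiency

For $-1\le p<2$ and a univariate kernel with finite variance and square integrable density, define
$$KE_p(K)=\left\{\frac{N_p(K)}{\mu_2(K)\,N_p(B_p)}\right\}^{1/2}.$$
For $p=1$ this is the kernel efficiency of Janssen et al. (2020a). For $p=-1$ it is the usual efficiency relative to the Epanechnikov kernel. The normal kernel has $KE_p=\sqrt{c_p}$. Theorems 1 and 2 and Remark 1 give the following.

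**Corollary 1.** *Let $K_1,\dots,K_m$ be such kernels, with bandwidths absorbed, and let $\pi_i=\mu_2(K_i)/\sum_j\mu_2(K_j)$. For $-1\le p\le0$,*
$$KE_p(K_1*\dots*K_m)^2\ge c_p\sum_{i=1}^m\pi_i\,KE_p(K_i)^2 .$$
*For $0<p<2$ the same holds under the small-share condition of Theorem 2.*

For $-1\le p\le0$, repeated smoothing thus retains at least the fraction $\sqrt{c_p}$ of the root mean square efficiency of its passes. Table 1 lists this fraction.

**Table 1.** The constant $c_p$ and the efficiency of the normal kernel.

| $p$ | $-1$ | $-1/2$ | $0$ | $1/2$ | $1$ |
|---|---|---|---|---|---|
| $c_p$ | 0.905 | 0.914 | 0.926 | 0.939 | 0.955 |
| $\sqrt{c_p}$ | 0.951 | 0.956 | 0.962 | 0.969 | 0.977 |

**Example 1.** Smooth a density estimator based on the standard Laplace kernel with the uniform kernel on $[-b,b]$. The squared efficiencies are $72/125$ and $108/125$, and $\pi_2=b^2/(6+b^2)$. Corollary 1 shows that the second pass improves the efficiency for every $b\ge1.27$, without any calculation of the convolution.

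**Remark 2.** We have not removed the small-share condition for $0<p<2$, and the proof gives no explicit value of $\epsilon$. The iteration of Section 4 bounds $E|S-S'|^p$ from above, where $S=\sum X_i$. Positive exponents require a lower bound.

## Appendix

*Proof of Lemma 1.* It suffices to treat $k=1$. By (H2), that case can be applied to $(x_k,y)$ with the other coordinates fixed. This produces equimeasurable decreasing functions on $\mathbb H_{k-1,a+1}$, and we iterate.

Let $k=1$ and $\alpha=a/2>1/2$, and write $\mathcal I=(f_1*f_2*f_3)(0)$. By the layer-cake formula we may take $f_j$ to be the indicator of $\{y^2<P_j(x)\}$, with $P_j^\alpha$ integrable. The classical Riesz inequality in $x$ (Lieb and Loss, 2001), applied for fixed $y_1,y_2,y_3$, lets us take $P_j$ even and nonincreasing in $|x|$. Since $\mathcal I$ is continuous in each $P_j^\alpha\in L^1$, we may also take $P_j$ Lipschitz with compact support.

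We use a monotone flow, in the spirit of the heat-flow argument of Carlen, Lieb and Loss (2004). Let each $P_j$ evolve in time $\tau$ by the porous medium equation
$$(P^\alpha)_\tau=(P^\alpha P_x)_x .$$
The following properties are classical (Aronson, 1969; Vázquez, 2007). The solution is continuous, smooth where positive, compactly supported, even, nonincreasing in $|x|$ and uniformly Lipschitz in $x$. The mass $\int P^\alpha dx$ is conserved. As $\tau\to\infty$, the $L^1$ distance from $P^\alpha$ to the Barenblatt solution of the same mass tends to zero.

The Barenblatt solutions have $P=\{r(\tau)-b(\tau)x^2\}_+$, where $b(\tau)$ does not depend on the mass. A single map $(x,y)\mapsto(x/\ell,\ \ell^{1/a}y)$ therefore turns all three Barenblatt sets into balls. This map preserves both the measure and $\mathcal I$. Hence $\mathcal I(\tau)\to(f_1^**f_2^**f_3^*)(0)$, and it remains to show that $\mathcal I(\tau)$ is nondecreasing.

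For $z\ge0$ define
$$\omega(P,z)=\sum_{j\ge0}\frac{(-z)^jP^{\alpha+j}}{j!\,\Gamma(\alpha+j+1)}=\frac{P^\alpha\Lambda_{a+2}(2\sqrt{Pz})}{\Gamma(\alpha+1)},\qquad\mathsf L=z\partial_z^2+\alpha\partial_z .$$
The series gives
$$P\omega_{PP}+(1-\alpha)\omega_P=-z\omega,\qquad\omega_{Pz}=-\omega,\qquad\mathsf L\omega_P=-P\omega_P.\tag{A.1}$$
Put $\psi_j(x)=\omega(P_j(x),z)$. Let $\star$ denote convolution in $x$, and a prime differentiation in $x$. Inversion in $y$ gives
$$\mathcal I=C\int_0^\infty I(z)\,z^{\alpha-1}dz,\qquad I=(\psi_1\star\psi_2\star\psi_3)(0).$$

Where $P>0$ we have $\alpha P_\tau=PP''+\alpha P'^2$. By (A.1),
$$\alpha\psi_\tau=(P\omega_PP')'+z\psi P'^2=-\mathsf L\psi''+z\psi P'^2.\tag{A.2}$$
This identity also holds across the free boundary, in the sense of distributions. To check it, repeat the computation with $\omega_P$ multiplied by a smooth cutoff that vanishes for $P\le\epsilon$ and equals one for $P\ge2\epsilon$. The extra term has $L^1(dx)$ norm $O(\epsilon^\alpha)$, because $P$ is Lipschitz and monotone on each half-line.

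Each $\psi_j'$ is integrable, and $P\omega_PP'$ is bounded with compact support. So we may differentiate $I$ in $\tau$ by the product rule. Let $I_2=(\psi_1\star\psi_2\star\psi_3)''(0)$. Derivatives in $x$ move freely between the factors, and $\partial_z\psi_j'=-\psi_jP_j'$. Therefore, with $\{i,j,l\}=\{1,2,3\}$,
$$\mathsf LI_2=\sum_i(\mathsf L\psi_i''\star\psi_j\star\psi_l)(0)+2z\sum_{i<j}\big((\psi_iP_i')\star(\psi_jP_j')\star\psi_l\big)(0).$$
Combining this with (A.2) gives
$$\alpha I_\tau=-\mathsf LI_2+z\iint_{x_1+x_2+x_3=0}\psi_1\psi_2\psi_3\,(P_1'+P_2'+P_3')^2\,dx_1dx_2,\tag{A.3}$$
where $\psi_j$ and $P_j'$ are evaluated at $x_j$.

Integrate (A.3) against $e^{-\epsilon z}z^{\alpha-1}dz$. The last term contributes a nonnegative amount. Indeed, $\int\prod_j\omega(P_j,z)\,e^{-\epsilon z}z^\alpha dz$ is a nonnegative multiple of the value at the origin of a probability density on $\mathbb H_{0,a+2}$.

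After integration by parts, the first term contributes
$$-\int_0^\infty I_2\,(\epsilon^2z-\alpha\epsilon)\,e^{-\epsilon z}z^{\alpha-1}dz.\tag{A.4}$$
The bound $|J_\nu(t)|\le Ct^{-1/2}$ for $\nu\ge-1/2$ gives $\|\psi_j\|_\infty\le Cz^{-\alpha/2-1/4}$ and $\|\psi_j'\|_1\le Cz^{1/4-\alpha/2}$. Hence $z^{\alpha-1}|I_2|\le Cz^{-3/4-\alpha/2}$, which is integrable at infinity since $\alpha>1/2$. Also, $I_2$ is bounded near $z=0$. So (A.4) is $O(\epsilon)$, uniformly on bounded time intervals. Integrating in $\tau$ and letting $\epsilon\downarrow0$ shows that $\mathcal I$ is nondecreasing. ∎

*Proof of Lemma 2.* (a) Put $\mu=(k+1)/2\ge1$ and $\Lambda=\Lambda_{k+3}$, and let $y_*$ be the first positive zero of $J_{\mu+1}$. Then $\Lambda$ decreases on $[0,y_*]$ and $\Lambda'(y_*)=0$. By Bessel's equation, $\Lambda^2+\Lambda'^2$ decreases. It therefore suffices to prove $2|\Lambda(y_*)|\le e^{-x_k/2}$.

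The function $w=\sqrt y\,J_{\mu+1}(y)$ solves $w''+Qw=0$ with $Q$ increasing, so $w'^2+Qw^2$ increases to $2/\pi$. Thus $|J_\mu(y_*)|=|J_{\mu+1}'(y_*)|\le\{2/(\pi y_*)\}^{1/2}$. Moreover $y_*\ge\mu+4$, because the first zero of $J_2$ exceeds $5$ and the first zero of $J_\nu$ minus $\nu$ increases with $\nu$ (McCann and Love, 1982). Hence
$$|\Lambda(y_*)|\le M_\mu:=\pi^{-1/2}\,\Gamma(\mu+1)\{2/(\mu+4)\}^{\mu+1/2}.$$
Now $2M_1<0.29<e^{-1.05}$ and $2M_{3/2}<0.20<e^{-1.2}$, which settles $k=1,2$. The step from $k$ to $k+2$ follows from
$$\frac{M_{\mu+1}}{M_\mu}=\frac{2(\mu+1)}{\mu+5}\left(\frac{\mu+4}{\mu+5}\right)^{\mu+1/2}\le2\left(\frac{\mu+4}{\mu+5}\right)^{\mu+9/2}<\frac2e<e^{-0.3}.$$

(b) Table 2 covers $k\le10$.

**Table 2.** The two sides of Lemma 2(b).

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| $P(\chi_k^2\le2x_k)$ | .960 | .909 | .855 | .801 | .748 | .697 | .649 | .605 | .563 | .524 |
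| $e_k$ | .951 | .889 | .820 | .750 | .681 | .614 | .552 | .494 | .440 | .392 |

Now let $\mu=k/2\ge4.5$. By (2), $e_{k+2}/e_k=2\{(\mu+2)/(\mu+3)\}^{\mu+2}<0.79$. For $x>0$, the ratio of the Gamma$(\mu+1)$ density at $x+0.6$ to the Gamma$(\mu)$ density at $x$ is at least
$$0.6\,e^{-0.6}\{\mu/(\mu-1)\}^{\mu-1}>0.79 .$$
Integrating over $0<x<x_k$ carries (b) from $k$ to $k+2$. ∎
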